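# From weak to strong MAP-independence in Bayesian networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An explanation in a Bayesian network is MAP-independent from a set of unobserved variables if no joint observation of these variables can change it. Variables that are irrelevant one at a time may be relevant together. We show that individual relevance nevertheless limits joint relevance. Suppose that the variables under assessment have at most $c$ values each and that all their joint values are possible. Suppose also that, whatever has been observed about them so far, at most $s$ single further observations change the explanation. Then the individually irrelevant variables can be partitioned into $O(s+c)$ groups, none of which can change the explanation. The bound does not depend on the size or structure of the network, and it is optimal up to a constant factor for bounded $c$. A random partition into $O(s(s+c)/\varepsilon)$ groups has the same property with probability at least $1-\varepsilon$. Both results follow from an inequality for arbitrary functions of partial assignments, which also covers changes in posterior probability and in Hamming distance.

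**Highlights**

- The expected worst-case impact of a random set of variables is bounded by single-observation effects, summed and then maximized over contexts.
- When all joint values are possible, weak MAP-independence thereby yields a partition into few strongly MAP-independent groups.

## 1. Introduction

A decision support system usually reports its diagnosis before all possible tests have been done. Its user will want to know whether the missing results could have mattered. Kwisthout [10] formalized this question for Bayesian networks. The most probable (MAP) explanation is *strongly MAP-independent* from a set of intermediate variables if it survives every joint observation of that set. It is *weakly MAP-independent* from the set if it survives the observation of any one member.

The strong notion gives the better assurance, but the weak one is far cheaper to check. It takes one MAP query per value of each variable, whereas the direct test of the strong notion takes one per joint value. Kwisthout remarks that typically few variables matter on their own, and he identifies their interactions as the difficulty. Later work developed exhaustive and heuristic searches for relevant sets [13, 16]. The same-decision probability [4] averages over the joint observations instead of taking the worst one. To our knowledge, no general result says what the scarcity of individually relevant variables implies about joint relevance.

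In this paper we give such a result. Call a partial assignment to the variables under assessment a *context*, and assume that all contexts have positive probability. Let $s$ be the largest number of single observations that change the explanation in any one context. For variables with at most $c$ values we prove the following.

1. A random set that contains each variable with probability $p\le 1/(8c)$ can change the explanation with probability at most $4ps$. Its values may be chosen jointly, after the whole set is known.
2. The individually irrelevant variables can be partitioned into at most $48s+24c$ groups, with the explanation strongly MAP-independent from each. Some binary networks need $s+1$ groups.
3. Given an upper bound on $s$, a partition into $O(s(s+c)/\varepsilon)$ such groups can be found with probability at least $1-\varepsilon$. This takes only the queries that test weak MAP-independence.

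The first two statements have quantitative versions, in which $s$ is replaced by the total shift of the posterior divided by the margin of the explanation. These remain informative when near-ties make $s$ large. For bounded cardinality they show that naive Bayes, whose log-odds contain no interactions at all, is already the worst case up to a constant factor.

The closest earlier results concern Boolean functions. Kenyon and Kutin [8] and Huang [7] bound the number of disjoint sets that can change a function in terms of its sensitivity. Switching lemmas and Fourier tail bounds for functions of low sensitivity appear in [6, 12]. These results count bit flips in both directions, which here would mean counting retractions of observations as well as additions. The one-sided measures that match our setting are studied in [3, 9]. For real-valued functions, such as posteriors, the analogue of Huang's theorem is false [15]. Our inequality is one-sided, holds at every base point, and allows values in any metric space.

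The proof replaces one coordinate at a time, as in the contraction principle of Ledoux and Talagrand [11]. Comparisons between a random subproblem and the full problem were previously obtained for polynomials of fixed degree [1, 14]. We need no bound on the degree.

Section 2 fixes notation. Section 3 introduces our measures of individual and joint relevance. Section 4 contains the theorems, their limits, and the algorithm. We conclude in Section 5.

## 2. Preliminaries and notation

We fix a discrete Bayesian network with evidence $\mathbf e$ and explanation set $\mathbf H$. Among the intermediate variables we distinguish the *candidates* $X_1,\dots,X_n$, whose relevance is to be assessed. All other intermediate variables are marginalized out. Candidate $X_i$ has $c_i\le c$ values, forming the set $\Omega(X_i)$.

A *context* $\rho$ assigns to each candidate a value or the symbol $*$, meaning unobserved. Its *support* is the set of observed candidates, and $|\rho|$ is their number. The empty context is $\varnothing$. An *observation* is a pair $o=(i,v)$ with $v\in\Omega(X_i)$. It is *available* in $\rho$ if $\rho_i=*$, and adding it gives the context $\rho+o$.

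Unless stated otherwise we assume **positivity**: $\Pr(\rho,\mathbf e)>0$ for every context $\rho$. This permits deterministic variables elsewhere in the network.

Let $\mathrm{MAP}(\rho)$ maximize $\Pr(\mathbf h\mid\mathbf e,\rho)$, with ties broken by a fixed order, and put $\mathbf h^*=\mathrm{MAP}(\varnothing)$. A set $\mathbf R$ of candidates is *irrelevant* if $\mathrm{MAP}(\rho)=\mathbf h^*$ for every context with support in $\mathbf R$. Otherwise it is *relevant*. Irrelevance is strong MAP-independence in the sense of [10]: an explanation that wins for all joint values of $\mathbf R$ also wins, by summation, for all partial assignments to $\mathbf R$. A candidate $X_i$ is *weakly irrelevant* if $\{X_i\}$ is irrelevant.

A *$p$-random* subset contains each element independently with probability $p$. We write $x_+=\max(x,0)$.

## 3. Individual and joint relevance

Let $g$ be any function from contexts to a metric space with distance $d$. Its *total influence*, and the *joint impact* of a set $\mathbf R$ on it, are

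$$
L(g)=\max_\rho\sum_{o\text{ available in }\rho} d\big(g(\rho+o),g(\rho)\big),
\qquad
M_g(\mathbf R)=\max_{\operatorname{supp}\rho\subseteq\mathbf R} d\big(g(\rho),g(\varnothing)\big).
$$

Three choices of $g$ are of particular interest.

- **The explanation, with the 0–1 metric.** We write $s$ for its total influence. This is the largest number of single observations that change the explanation in one context. A set is irrelevant exactly when its joint impact is $0$.
- **The posterior of $\mathbf H$, with total variation distance.** We write $L_{\rm TV}$ for its total influence. Sums of this kind also underlie spectral independence [2].
- **The explanation, with Hamming distance.** The joint impact is now the largest number of hypothesis variables that the set can change.

The following device supplies examples. For a proper subset $A\subset\{0,1\}^n$, let $\mathcal B_A$ consist of $n$ independent fair bits, which are the candidates, and a binary child $H$ with values $h^*$ and $h'$. Set $\Pr(h'\mid x)=\frac12+2^{-n-2}$ for $x\in A$, and $\Pr(h'\mid x)=0$ otherwise. Since $(\frac12+2^{-n-2})(1-2^{-n})<\frac12$, we have $\mathrm{MAP}(\rho)=h'$ exactly when every completion of $\rho$ lies in $A$.

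**Example 1.** Let $A$ consist of the vectors with at least two ones, where $n\ge2$. The explanation changes when a second one is observed, so $s=n-1$. Every candidate is weakly irrelevant and every pair is relevant.

One might hope that for small $s$, removing a few candidates leaves a single irrelevant set. This fails already for $s=1$.

**Proposition 1.** *For all large $n$ there is a network with $n$ independent binary candidates and $s=1$ in which every irrelevant set omits more than $n/20$ candidates.*

*Proof.* Let $k=\lfloor n/20\rfloor$. For each $k$-set $J$ of coordinates choose $a_J\in\{0,1\}^n$ so that all pairwise distances are at least $2k+2$. A greedy choice succeeds because

$$
\binom nk\sum_{j\le 2k+1}\binom nj\le 2^{(0.76+o(1))n}.
$$

Let $Q_J$ be the subcube that agrees with $a_J$ outside $J$, and let $A=\bigcup_J Q_J$. In $\mathcal B_A$ the complement of each $J$ is relevant.

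Distinct subcubes $Q_J$ are at distance at least two. Hence any subcube contained in $A$ lies in one $Q_J$. If $\mathrm{MAP}(\rho)=h'$, no observation changes the explanation. Suppose that $\mathrm{MAP}(\rho)=h^*$ and that two different observations change it. They select two halves of the subcube of $\rho$. These halves meet or are adjacent, so they lie in the same $Q_J$. The smallest subcube containing both is that of $\rho$, which therefore lies in $Q_J$ too. This is a contradiction. ∎

We must therefore allow several irrelevant groups. The resulting assurance is that no group of missing results, whatever its values, can by itself overturn the explanation.

## 4. Formal problem definition and results

We consider the following problem.

> **MAP-INDEPENDENT PARTITION**
>
> **Instance:** A Bayesian network with evidence $\mathbf e$, an explanation set $\mathbf H$, and a set of candidates satisfying positivity.
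>
> **Output:** A partition of the weakly irrelevant candidates into irrelevant sets, using as few sets as possible.

We first bound the impact of one random set, and then turn that bound into a partition.

### 4.1. The joint impact of a random set

Let $W_t$ be the random context in which each candidate independently takes each of its values with probability $t$, and is otherwise unobserved. This distribution is a tool of the proof and is unrelated to the distribution of the network.

**Lemma 1.** *Let $f$ be a real function on contexts with $L(f)\le L$, and let $0\le z<1/c$. Extend a context $\rho$ to $\rho'$ by giving each unobserved $X_i$, independently, the value $v$ with probability $z_{iv}\le z$. Then*

$$
|\mathbb E f(\rho')-f(\rho)|\le \frac{zL}{1-cz}.
$$

*Proof.* For $t\in[0,1]$, let $\rho_t$ be the extension that uses probabilities $tz_{iv}$. The expectation of $f(\rho_t)$ is affine in the distribution of each coordinate. Therefore

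$$
\frac{d}{dt}\,\mathbb E f(\rho_t)=\sum_{(i,v)\text{ available in }\rho} z_{iv}\,
\mathbb E\big[f(\rho_t+(i,v))-f(\rho_t)\;\big|\;(\rho_t)_i=*\big]. \tag{1}
$$

Each conditioning event has probability at least $1-cz$. The absolute value of (1) is thus at most

$$
\frac{z}{1-cz}\;\mathbb E\sum_{o\text{ available in }\rho_t}|f(\rho_t+o)-f(\rho_t)|\le\frac{zL}{1-cz}.
$$

Integrating over $t$ proves the lemma. ∎

Lemma 1 handles values that are drawn independently. Joint impact allows them to be coordinated. The next lemma reduces the second situation to the first.

Let $\Delta_i$ be the simplex of distributions on $\Omega(X_i)\cup\{*\}$, and write $[v]$ for the point mass at $v$. Extend $f$ to $\prod_i\Delta_i$ by taking expectations under product distributions. Fix $0<p\le1/(8c)$. Let $b_i\in\Delta_i$ give mass $p/(1-p)$ to each value of $X_i$, and let

$$
Z_i=\{z\in\Delta_i:\ z(v)\le p/(1-cp)\text{ for all }v\in\Omega(X_i)\}.
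$$

Define independent random subsets of $\Delta_i$ as follows.

- With probability $p$, the set $A_i$ consists of $b_i$ and all $[v]$ with $v\in\Omega(X_i)$. Otherwise $A_i=\{b_i\}$.
- For each $v\in\Omega(X_i)$, we have $B_i=\{[v]\}$ with probability $p$. Otherwise $B_i=Z_i$.

Thus $A_i$ occasionally offers a free choice of value. In contrast, $B_i$ either imposes a random value or offers a slight bias.

**Lemma 2.** *For every real function $f$ on contexts and every convex nondecreasing $\Phi:\mathbb R\to\mathbb R$,*

$$
\mathbb E\,\Phi\Big(\max_{y\in\prod_i A_i}f(y)\Big)\le\mathbb E\,\Phi\Big(\max_{y\in\prod_i B_i}f(y)\Big).
$$

*Proof.* We replace $A_i$ by $B_i$ for one $i$ at a time. Condition on the sets currently used for all other coordinates. For $y_i\in\Delta_i$, let $S(y_i)$ be $\Phi$ applied to the maximum of $f$ over those coordinates. A maximum of affine functions is convex, so $S$ is convex. By independence it suffices to show

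$$
(1-p)S(b_i)+p\max\Big\{S(b_i),\max_vS([v])\Big\}
\le p\sum_vS([v])+(1-c_ip)\max_{z\in Z_i}S(z). \tag{2}
$$

Suppose first that the maximum on the left is attained at $b_i$, so that the left side equals $S(b_i)$. We can write

$$
b_i=p\sum_v[v]+(1-c_ip)\,z,
$$

where $z$ gives mass $p^2/\big((1-p)(1-c_ip)\big)$ to each value and the rest to $*$. This $z$ lies in $Z_i$, and Jensen's inequality gives (2).

Otherwise the maximum is attained at some $[u]$. We can write

$$
(1-p)\,b_i=p\sum_{v\ne u}[v]+(1-c_ip)\,z,
$$

where $z$ gives mass $p/(1-c_ip)$ to $u$ and the rest to $*$. Again $z\in Z_i$. The coefficients on the right sum to $1-p$, so Jensen's inequality gives

$$
(1-p)S(b_i)\le p\sum_{v\ne u}S([v])+(1-c_ip)S(z).
$$

Adding $pS([u])$ to both sides yields (2). ∎

**Theorem 1.** *Let $g$ map contexts into a metric space, and let $\mathbf R$ be a $p$-random set of candidates, with $0<p\le1/(8c)$. Then*

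$$
\mathbb E\,M_g(\mathbf R)\le 4p\,L(g).
$$

*In particular, under positivity, $\mathbf R$ is relevant with probability at most $4ps$.*

*Proof.* Put $f(\rho)=d(g(\rho),g(\varnothing))$ and let $L\ge L(g)$. Then $f\ge0$ and $f(\varnothing)=0$. The triangle inequality gives $L(f)\le L$. Put $\theta=p/(1-2cp)\le4p/3$. For each $z\in\{p,\ p/(1-p),\ p/(1-cp)\}$ we have $z/(1-cz)\le\theta$. We apply Lemma 1 three times.

First, identify $\mathbf R$ with the set of coordinates at which $A_i$ offers a free choice. Take any context $\rho$ with support in $\mathbf R$, and replace each $*$ by the corresponding $b_i$. This gives a point of $\prod_iA_i$ at which $f$ is at least $f(\rho)-\theta L$. Hence

$$
M_g(\mathbf R)\le\max_{\prod_iA_i}f+\theta L.
$$

Second, the values imposed by the sets $B_i$ form a context distributed as $W_p$. Every point of $\prod_iB_i$ describes an independent extension of that context. Hence

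$$
\max_{\prod_iB_i}f\le f(W_p)+\theta L.
$$

Third, starting from the empty context gives $\mathbb Ef(W_p)\le\theta L$.

Lemma 2, with $\Phi(x)=(x-\theta L)_+$, now yields

$$
\mathbb E\big(M_g(\mathbf R)-2\theta L\big)_+\le\mathbb Ef(W_p)\le\theta L. \tag{3}
$$

Therefore $\mathbb EM_g(\mathbf R)\le3\theta L\le4pL$. ∎

### 4.2. Partitions into irrelevant sets

Theorem 1 makes most groups of a random partition irrelevant. To obtain this for every group, we use a balancing version of the method of conditional expectations [5].

**Lemma 3.** *Let $\mathcal D$ be a family of subsets of a finite set $V$ that is closed under taking subsets, and let $K\ge2$ be an integer. Suppose that a $(2/K)$-random subset of $V$ lies outside $\mathcal D$ with probability at most $1/4$. Then, after at most $K/2$ elements are set aside, $V$ can be partitioned into $K$ members of $\mathcal D$.*

*Proof.* Put $p=2/K$. We maintain groups $G_1,\dots,G_K$, initially empty, and a set $U$ of undecided elements, initially $V$. With $U_p$ a $p$-random subset of $U$, define

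$$
F_k=\Pr[G_k\cup U_p\notin\mathcal D].
$$

Let $r$ be the number of elements set aside so far. We keep two invariants, both true initially:

$$
F_k<1\ \text{ for all }k,\qquad \sum_kF_k\le\frac K4-\frac r2.
$$

Take $i\in U$. Let $F_k^1$ and $F_k^0$ be the probability defining $F_k$, conditioned on including and on excluding $i$, respectively. Then $D_k=F_k^1-F_k^0\ge0$ and $F_k=F_k^0+pD_k$.

By the second invariant, at least $K/2$ groups have $F_k\le1/2$. Among these choose the group $j$ with the smallest $D_j$. It satisfies

$$
p\sum_kD_k\ge D_j.
$$

If $D_j<1/2$, move $i$ from $U$ to $G_j$. The new value of $F_j$ is $F_j^0+D_j<1$, and no other $F_k$ increases. The sum changes by $D_j-p\sum_kD_k\le0$.

If $D_j\ge1/2$, remove $i$ from $U$ and set it aside. No $F_k$ increases, and the sum drops by $p\sum_kD_k\ge1/2$.

Both invariants are preserved in either case. When $U$ is empty, each $F_k$ is $0$ or $1$, hence $0$. The second invariant gives $r\le K/2$. ∎

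**Theorem 2.** *Let $g$ map contexts into a metric space, and let $\delta>0$. At most $L(g)/\delta$ candidates have $M_g(\{X_i\})\ge\delta$. All the others can be partitioned into at most*

$$
48\lceil L(g)/\delta\rceil+24c
$$

*sets, each with joint impact less than $\delta$.*

*Proof.* The first claim follows from the definition of $L(g)$ at the empty context. Let $V$ be the set of remaining candidates, and let $\mathcal D$ consist of its subsets with joint impact less than $\delta$. Take $K=32\lceil L(g)/\delta\rceil+16c$ and $p=2/K\le1/(8c)$.

Restricting $g$ to contexts on $V$ does not increase its total influence. By Theorem 1 and Markov's inequality, a $p$-random subset of $V$ lies outside $\mathcal D$ with probability at most $4pL(g)/\delta\le1/4$. Apply Lemma 3, and make each element that was set aside a group of its own. This gives at most $3K/2$ groups. ∎

The three choices of $g$ from Section 3 give the following.

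**Corollary 1.** *Assume positivity.*

*(a) The weakly irrelevant candidates can be partitioned into at most $48s+24c$ irrelevant sets. In particular, some irrelevant set has at least $(n-s)/(48s+24c)$ members.*

*(b) Suppose that $\Pr(\mathbf h^*\mid\mathbf e)-\Pr(\mathbf h\mid\mathbf e)\ge2\delta>0$ for all $\mathbf h\ne\mathbf h^*$. Then all but at most $L_{\rm TV}/\delta$ candidates can be partitioned into at most $48\lceil L_{\rm TV}/\delta\rceil+24c$ irrelevant sets.*

*(c) Let $L$ be the total influence of the explanation in Hamming distance, and let $t\ge1$. Then all but at most $L/t$ candidates can be partitioned into at most $48\lceil L/t\rceil+24c$ sets, each of which can change fewer than $t$ hypothesis variables.*

For (b), note that a shift of less than $\delta$ in total variation cannot close a gap of $2\delta$.

The maximum in $L(g)$ ranges over all contexts. We can restrict it to contexts with few observations, at the price of smaller groups.

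**Corollary 2.** *Let $k$ be even, with $2\le k\le n$. Define $L_k$ as $L(g)$, but using only contexts with $|\rho|<k$. The candidates with $M_g(\{X_i\})<\delta$ can be partitioned into $O(L_k/\delta+cn/k)$ sets with joint impact less than $\delta$.*

*Proof.* Define

$$
f(\rho)=\min\{1,\ d(g(\rho),g(\varnothing))/\delta\}\cdot(1-|\rho|/k)_+.
$$

Then $L(f)\le L_k/\delta+cn/k$. Apply Theorem 2 to $f$, on the stated candidates, with threshold $1/2$. Make the at most $2L(f)$ excluded candidates singletons. Cut each other group into pieces of size at most $k/2$, which adds at most $2n/k$ groups. On such a piece the second factor of $f$ is at least $1/2$. So $f(\rho)<1/2$ implies $d(g(\rho),g(\varnothing))<\delta$. ∎

Pairwise correlations between the candidates already bound $L_{\rm TV}$, however $\mathbf H$ depends on them.

**Corollary 3.** *Let $\mathbf H$ have $m$ joint values, and let the explanation have margin $2\delta$ as in Corollary 1(b). Suppose that, given $\mathbf e$ and any context, every available observation has probability at least $\eta>0$ and*

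$$
\operatorname{Var}\Big(\sum_iu_i(X_i)\Big)\le\Lambda\sum_i\operatorname{Var}u_i(X_i)
$$

*for all real functions $u_i$. Put $N=\sqrt{m\Lambda cn/\eta}\,/\delta$. Then all but at most $N$ candidates can be partitioned into $O(N+c)$ irrelevant sets.*

*Proof.* Condition on $\mathbf e$ and a context, and fix $\mathbf h$. For suitable signs $\sigma_o$, the Cauchy–Schwarz inequality gives

$$
\sum_o|\Pr(\mathbf h\mid o)-\Pr(\mathbf h)|
=\operatorname{Cov}\Big(\mathbf 1_{\mathbf h},\sum_o\frac{\sigma_o\mathbf 1_o}{\Pr(o)}\Big)
\le\sqrt{\Pr(\mathbf h)}\,\sqrt{\Lambda cn/\eta}.
$$

Here we used that the terms belonging to one candidate have a sum with second moment at most $c/\eta$. Summing over $\mathbf h$ and halving gives $L_{\rm TV}\le\frac12\sqrt{m\Lambda cn/\eta}$. Now apply Corollary 1(b). ∎

Candidates that are mutually independent given $\mathbf e$ have $\Lambda=1$. With $m$, $c$, $\eta$ and $\delta$ fixed, such candidates therefore always contain an irrelevant set of size $\Omega(\sqrt n)$, even if none of them is conditionally independent of $\mathbf H$.

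### 4.3. Limits of the results

**The number of groups.** For bounded $c$, parts (a) and (b) of Corollary 1 are optimal up to constant factors. For (a), Example 1 needs $s+1$ groups.

For (b), take a naive Bayes network with $\Pr(h^*)=\frac12+\delta$, where $\delta\le1/4$. Its prior log-odds $\ell$ are at most $5\delta$. Give it $n$ binary features with log-likelihood ratios $\pm a$, where $0<a<\ell$. One observation moves the posterior by at most $a/4$, so $L_{\rm TV}\le na/2$. Every feature is weakly irrelevant, and every set of more than $\ell/a$ features is relevant. Any partition thus needs at least $na/\ell\ge2L_{\rm TV}/(5\delta)$ sets, counting excluded features as singletons.

The order $\sqrt n$ in Corollary 3 is also optimal. Take independent uniform $X_i\in\{-1,1\}$, and let $H$ indicate whether $\sum_iX_i\ge-\sqrt n$. By the central limit theorem, for large $n$ the margin is bounded below by a constant. Yet setting any $\lceil2\sqrt n\rceil$ candidates to $-1$ overturns the explanation.

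**Positivity.** Corollary 1(a) fails if impossible observations are allowed and simply ignored. Let the candidates be $n$ bits indexed by the edges of a complete graph. Let the set of ones be uniformly distributed over the edge sets that are contained in a triangle. Define $H$ as in $\mathcal B_A$, with $A$ the set of full triangles.

The explanation changes exactly when three ones forming a triangle have been observed. Two edges determine the third, so in each context at most one possible observation changes the explanation. By Ramsey's theorem, however, the number of triangle-free groups needed is unbounded.

**A single group.** Proposition 1 rules out one large irrelevant group under our hypothesis. Such a group does exist if retractions are counted too. This is a direct consequence of Huang's theorem [7]: if at every input at most $t$ single bit flips change a Boolean function, then at every input at most $2t^4$ pairwise disjoint sets of flips change it.

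**Proposition 2.** *Assume positivity. Suppose that in every context at most $t$ single observations or retractions of candidates change the explanation. Then some irrelevant set omits at most $2t^5$ candidates.*

*Proof.* Consider the inclusion-minimal contexts whose explanation differs from $\mathbf h^*$. Each has at most $t$ observations, since every retraction restores $\mathbf h^*$. Choose a maximal family of them with disjoint supports, and extend their union to a full assignment $x$.

For a set $T$ of candidates, let $x_T$ be the restriction of $x$ to $T$. Huang's theorem applies to the function $T\mapsto\mathbf 1[\mathrm{MAP}(x_T)\ne\mathbf h^*]$, so the family has at most $2t^4$ members. By maximality, the candidates outside their supports form an irrelevant set. ∎

### 4.4. Algorithm and algorithmic complexity

Testing a given set for irrelevance is coNP-hard even when $s\le1$. To see this, add one unused variable to a Boolean formula $\phi$, and let all its variables be independent fair candidates. Using non-candidate variables for the gates, let $\Pr(h'\mid x)=2/3$ if $x$ has even parity and satisfies $\phi$, and $0$ otherwise. In any incomplete context $h'$ has probability at most $1/3$. At most one value of the last unobserved candidate gives even parity, so $s\le1$. The set of all candidates is irrelevant exactly when $\phi$ is unsatisfiable.

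Irrelevant sets can nevertheless be found without being tested. Theorem 1 does this for one set, with no inference at all. The procedure in Lemma 3 is not efficient as it stands, but the following algorithm finds a whole partition, using more groups.

> **Algorithm 1: Random MAP-independent partition**
>
> **Input:** A network, evidence, explanation set and candidates; an integer $K$.
>
> 1. Compute $\mathbf h^*$, and compute $\mathrm{MAP}(o)$ for every single observation $o$.
> 2. Assign each weakly irrelevant candidate, independently and uniformly, to one of $K$ groups.
> 3. Return the groups.

The algorithm makes at most $cn+1$ MAP queries. Its analysis rests on the fact that relevance becomes a second-order event once the individually relevant candidates are removed.

**Theorem 3.** *Assume positivity and $s\ge1$. For $0<p\le1/(16(s+c))$, a $p$-random set of weakly irrelevant candidates is relevant with probability at most $42\,s(s+c)\,p^2$.*

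*Consequently, if $0<\varepsilon\le1$ and $K\ge42\,s(s+c)/\varepsilon$, then with probability at least $1-\varepsilon$ every group returned by Algorithm 1 is irrelevant.*

*Proof.* Consider only contexts on the weakly irrelevant candidates, and put $f(\rho)=\mathbf 1[\mathrm{MAP}(\rho)\ne\mathbf h^*]$. Then $L(f)\le s$, and $f(o)=0$ for every single observation $o$. For $o=(i,v)$ define

$$
E_o=\{\rho:\ \rho_i=*,\ f(\rho)=0,\ f(\rho+o)=1\},\qquad a_o(t)=\Pr[W_t\in E_o].
$$

Each context lies in at most $s$ of the sets $E_o$. Hence $\sum_oa_o(t)\le s$ for every admissible $t$.

Fix $0<t\le p$. Let $r=\lfloor1/(16(s+c)t)\rfloor$ and $q=rt$. Then $q\le1/(16(s+c))$ and $r\ge1/(32(s+c)t)$. We claim that

$$
a_o(q)\ge\frac r2\,a_o(t). \tag{4}
$$

Give each observation in $W_q$ an independent uniform label from $\{1,\dots,r\}$. This splits $W_q$ into parts $W^1,\dots,W^r$, each distributed as $W_t$.

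Condition on $W^j=\rho$, where $\rho\in E_o$. The candidates outside the support of $\rho$ remain independent. Each takes any given value in $W_q$ with probability at most $(q-t)/(1-ct)\le q$. It takes that value in any one other part with probability at most $t/(1-ct)$. We bound four events.

- The candidate $X_i$ is observed in $W_q$. This has probability at most $cq$.
- It is unobserved and $f(W_q)=1$. By Lemma 1, started at $\rho$, this has probability at most $2sq$.
- It is unobserved and $f(W_q+o)=0$. By Lemma 1, started at $\rho+o$, this has probability at most $2sq$.
- Some other part $W^{j'}$ lies in $E_o$. This requires $f(W^{j'}+o)=1$, whereas $f(o)=0$. Lemma 1, started at $o$, gives probability at most $2st$ for each part, and at most $2sq$ in total.

These bounds sum to $(c+6s)q<1/2$. So with conditional probability at least $1/2$, the context $W_q$ lies in $E_o$ and $W^j$ is the only part that does. These events are disjoint for different $j$, which proves (4).

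Summing (4) over $o$ gives

$$
\sum_oa_o(t)\le\frac{2s}{r}\le64\,s(s+c)\,t.
$$

Now differentiate $\mathbb Ef(W_t)$ as in (1), and keep only the positive increments. This gives

$$
\mathbb Ef(W_p)\le\int_0^p\frac{\sum_oa_o(t)}{1-ct}\,dt\le35\,s(s+c)\,p^2.
$$

Finally apply the first inequality of (3), with $L=s$. Here $2\theta s\le1/6$, and the joint impact is $0$ or $1$. The random set is therefore relevant with probability at most

$$
\tfrac65\,\mathbb Ef(W_p)\le42\,s(s+c)\,p^2.
$$

Each group in Algorithm 1 is a $(1/K)$-random set, and $K\ge16(s+c)$. A union bound over the $K$ groups completes the proof. ∎

The quadratic dependence on $s$ is necessary for this algorithm. In Example 1 it succeeds only if all $s+1$ candidates land in different groups. For constant success probability this requires $K=\Omega(s^2)$.

## 5. Conclusion and future work

We have shown that the effects of single observations limit the effects of joint observations, provided that they are measured across contexts and that all contexts are possible. For bounded cardinality, $\Theta(s)$ groups are sufficient, and sometimes necessary, to turn weak MAP-independence into strong MAP-independence. The same argument gives bounds in terms of posterior probabilities and Hamming distance.

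Our results take a bound on $s$ or $L_{\rm TV}$ as given. Corollary 3 provides one such bound. Bounds that can be read from the graph and its probability tables would make the guarantees easier to use. We also leave open whether $O(s+c)$ groups can be found with polynomially many MAP queries, and whether the additive term in $c$ is needed.

Finally, we bound the number of groups needed to separate the interactions, and not the number of interactions. We do not know whether the number of pairwise disjoint relevant sets is polynomial in $s$. A positive answer would be a one-sided strengthening of Huang's theorem.
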